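# Optimal Regret of Context-Aware Course Trees When Smoothness Varies Across Students

Claude

*Autonomous unpublished manuscript*

**Abstract**—A context-aware recommender can search a very large course set through a binary tree, and the depth it must reach depends on the student. Hou et al. model this with one shrinking rate per context cell, but run their algorithm with the largest rate, which is assumed known. We determine how much can be gained by removing this simplification. For uniformly distributed contexts and *every* assignment of smoothness to contexts, we find the optimal regret up to logarithmic factors in three cases: the assignment is known, only its shape is known, or nothing about it is known. In the last case, every algorithm is dominated, on all shapes at once, by a member of one explicit one-parameter family. The regret depends on the geometry of the hard students as well as on their number. For example, not knowing the position of an axis-parallel singular set is free when the set has at least half the dimension of the context space, and can cost a power of the horizon otherwise. We also find the exact range of smoothness over which a single algorithm is optimal for all shapes.

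## I. Introduction

A MOOC platform has far more courses than it can test on any group of students. Hou et al. [1] address this with the Reformational Hierarchical Trees (RHT) algorithm. It cuts a $d$-dimensional context space into cells and explores a binary tree of course regions in each cell. Rewards are $\alpha$-Hölder in the context, and the stated regret over $T$ rounds is

$$\tilde O\Big(T^{\frac{d+\alpha(d_C+2)}{d+\alpha(d_C+3)}}\Big),$$

where $d_C$ is a dimension of the course set.

Students differ in how finely they distinguish courses. A beginner may be served equally well by any introduction to a subject, while a specialist needs one particular course. Accordingly, [1] gives each cell $P$ its own rate $m^P$ at which regions shrink with depth. It then replaces these rates by $m=\max_P m^P$ and supplies $m$ to the algorithm. A small group of demanding students therefore sets the amount of exploration for everyone.

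One would like to pay for deep exploration only where it is needed. However, a student can be recognized as demanding only after a narrow region of good courses has been found, and that already takes deep exploration. The recommender thus has a second search problem, over the students. We solve this problem optimally. Our contributions are the following.

- We prove a lower bound for every assignment of smoothness to contexts. It holds even for an algorithm that knows the assignment up to a symmetry of the context partition.
- We give an algorithm, the Cascading Survey Tree (CST), that matches the lower bound within a factor $O(\log^5T)$. It needs no description of the assignment, and its only tuning parameter is an exploration budget $B$. Varying $B$ traces the whole Pareto frontier.
- We show that two populations with the same distribution of rates can have polynomially different optimal regret.
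- We derive two sharp thresholds. The first says when one algorithm can be optimal for all assignments in a given range. The second, at dimension $d/2$, says when the position of a singular set can be learned for free.

Section II discusses earlier work, and Section III sets up the model. Section IV presents and analyzes CST. Section V proves the lower bound. Section VI computes explicit rates, and Section VII concludes.

## II. Related Works

Tree search for bandits with many arms was developed by Bubeck et al. [2]. We measure smoothness directly on the tree, as Grill et al. [3] do. With contexts and a known metric, Lu et al. [4] and Slivkins [5] obtained the optimal worst-case exponent. In our notation it is $(p+q+1)/(p+q+2)$, where $p=d/\alpha$ and $q=1/\log_2(1/m)$. This already improves the worst-case exponent of [1], and we do not claim that improvement. The zooming algorithm of [5] also exploits benign rewards, but it must be given a valid metric.

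Without contexts, Locatelli and Carpentier [6] proved that adapting to unknown smoothness has a polynomial cost. Hadiji [7] found the Pareto frontier, which is $\max\{B,TB^{-1/(q+1)}\}$ for $B\ge\sqrt T$. This is the closest result to ours. Krishnamurthy et al. [8] and Zhu and Mineiro [9] proved adaptive bounds for contextual problems with a given policy class or regression class. Their Lipschitz and Hölder bounds use one smoothness level for all contexts. Gur et al. [10] studied unknown smoothness in the context, with two arms. To our knowledge, the optimal regret has not been determined when the smoothness in the arm varies with the context and is unknown.

We borrow several ideas. Foster et al. [11] used the fact that the benefit of a richer model can be detected before the model is learned. Sampling more heavily near a discovery is the principle of adaptive cluster sampling [12]. Our lower bound combines the regret-versus-information argument of [6], [7], [13] with independent local perturbations, as in [14]. The new parts are the multiscale quantity $\Phi$ below, the sampling rule that attains it, and the proof that it is tight for every shape.

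## III. Problem Formulation

### A. System Model

The horizon $T\ge2$ is known. In round $t$ a student arrives with context $x_t$, drawn independently and uniformly from $\mathcal X=[0,1)^d$. The algorithm recommends a course $c_t\in\mathcal C$. It observes a reward in $[0,1]$ whose conditional law depends only on $(x_t,c_t)$ and has mean $f(x_t,c_t)$. We write $f^*(x)=\sup_c f(x,c)$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$ and $\alpha$. In Section VI and Appendix B they may also depend on the exponents fixed there. A tilde hides powers of $\log T$.

### B. Context Model

**Assumption 1.** For a known $\alpha\in(0,1]$ and all $x,x',c$,
$$|f(x,c)-f(x',c)|\le\|x-x'\|_\infty^\alpha .$$

Put $p=d/\alpha$. Let $\mathcal D_\ell$ be the partition of $\mathcal X$ into half-open dyadic cubes of side $2^{-\ell}$. We call $\ell$ the level, and $|\cdot|$ denotes volume.

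**Definition 1.** A *rearrangement* is a bijection of $\mathcal X$ that maps each dyadic cube onto a dyadic cube of the same level.

A rearrangement changes where a set lies and preserves how it clusters at every level.

### C. Course Set Model

A known binary tree partitions $\mathcal C$ into $2^k$ nonempty regions at each depth $k$. Fix sets $\mathcal R_1\subset\mathcal R_2\subset\cdots$, where $\mathcal R_k$ has one course from each region of depth $k$. Put
$$V_k(x)=\max_{c\in\mathcal R_k}f(x,c),$$
with $\mathcal R_0=\emptyset$ and $V_0=0$.

**Definition 2.** A *smoothness map* is any sequence $\delta=(\delta_k)_{k\ge0}$ of functions on $\mathcal X$ with $1=\delta_0\ge\delta_1\ge\cdots\ge0$.

**Assumption 2.** If $c,c'$ lie in the same region of depth $k$, then $|f(x,c)-f(x,c')|\le\delta_k(x)$ for all $x$.

The rates of [1] correspond to $\delta_k(x)=(m^P)^k$ for $x\in P$, with the constants of [1] normalized to one. Like the cells of [1], the map may depend on $T$. Our upper bound uses Assumption 2 only through its consequence

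$$f^*(x)-V_k(x)\le\delta_k(x).\tag{1}$$

Let $\mathcal F(\delta)$ be the class of instances satisfying both assumptions. Let
$$\overline{\mathcal F}(\delta)=\bigcup_\sigma\mathcal F(\delta\circ\sigma),$$
where $\sigma$ ranges over rearrangements. This is the class in which only the shape of $\delta$ is known. The smallest class, given by $\delta_1\equiv0$, is denoted $\mathcal F_0$. It consists of two-armed contextual problems.

### D. The Regret of Learning Algorithms

The regret of an algorithm $\mathcal A$ on a class $\mathcal G$ is
$$R(\mathcal A,\mathcal G)=\sup_{f\in\mathcal G}\ \mathbb E\sum_{t=1}^T\big(f^*(x_t)-f(x_t,c_t)\big).$$

A *scale* is a pair of integers $(j,k)$ with $j\ge0$ and $k\ge1$. When a scale is fixed, the cubes of $\mathcal D_j$ are called *cells*, and we write
$$\varepsilon=2^{-\alpha j},\qquad n=2^{dj}=\varepsilon^{-p},\qquad K=2^k,\qquad \chi=K/\varepsilon,\qquad g=\varepsilon T/n .$$
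Roughly, $\chi$ is the cost of exploring one cell to depth $k$ with precision $\varepsilon$. The quantity $g$ is the cost of overlooking a gain of $\varepsilon$ in one cell.

The *rough set* $S=S_{j,k}$ is the union of the cells on which $\delta_{k-1}\ge\varepsilon$ everywhere. A dyadic cube $Q$ of level at most $j$ contains $n_Q=n|Q|$ cells, of which $s_Q=n|S\cap Q|$ are rough. Define

$$\psi(Q)=\min\big\{s_Qg,\ \sqrt{n_Q\chi g},\ n_Q\chi\big\}=\min\Big\{\varepsilon T|S\cap Q|,\ \sqrt{KT|Q|},\ \frac{nK|Q|}{\varepsilon}\Big\}.\tag{2}$$

The three terms are the costs of ignoring $Q$, sampling it, and exploring all of it.

**Definition 3.** For a map $\delta$ and a number $B>0$, let

$$\Phi_0(\delta)=\sup_{j,k}\ |S|\min\{\varepsilon T,\ nK/\varepsilon\},$$

$$\Phi(\delta)=\sup_{j,k}\ \max_{0\le\ell\le j}\ \sum_{Q\in\mathcal D_\ell}\psi(Q),$$

$$H_B(\delta)=\sup_{j,k:\ n\chi>B}\ \min\{\varepsilon T|S|,\ KT/B\}.$$

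We call $\sum_{Q\in\mathcal D_\ell}\psi(Q)$ a *level sum*. For $\ell=j$ it equals the expression in $\Phi_0$. Together with the scale $(0,1)$, this gives $\Phi\ge\Phi_0\ge2$. All three quantities are invariant under rearrangements.

## IV. Cascading Survey Tree

### A. Algorithm of Course Recommendation

Let $\Lambda=\lfloor\log_2T\rfloor+1$. A scale is *feasible* if $\tau:=nK/\varepsilon^2\le T$, or equivalently $\chi\le g$. Feasible scales satisfy $j,k<\Lambda$.

CST keeps a policy $\pi$ and a function $v$ that serves as a lower bound on the policy's mean reward. The center of a cell $P$ is $x_P$, and $N=\lceil\Lambda/\varepsilon^2\rceil$.

**Algorithm 1: CST($B$).**

1. Set $v\equiv0$, and let $\pi$ recommend an arbitrary fixed course.
2. For each feasible scale, in nondecreasing order of $\tau$:
   - Run **Survey**, keeping $v$ and $\pi$ fixed.
   - Then consider each probed cell $P$ and each course $c$ that received $N$ trials there, with average reward $\hat\mu_c$. Wherever $\hat\mu_c-2\varepsilon-\|x-x_P\|_\infty^\alpha$ exceeds $v(x)$, raise $v(x)$ to that value and set $\pi(x)=c$.
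3. In every round not used by a probe, recommend $\pi(x_t)$.

A survey uses the sampling rates

$$\rho_*=\min\Big\{1,\frac{B}{n\chi}\Big\},\qquad \rho_\ell=\min\Big\{1,\sqrt{\frac{g}{n_\ell\chi}}\Big\},\qquad\text{where } n_\ell=2^{d(j-\ell)}.$$

Feasibility gives $\rho_0\le\cdots\le\rho_j=1$.

**Algorithm 2: Survey.**

1. Select each cell independently with probability $\rho_*$, and probe the selected cells. If none is positive, stop. Otherwise declare $\mathcal X$ *open*.
2. For $\ell=0,1,\dots,j$:
   - In each open cube of level $\ell$, select each cell independently with probability $\rho_\ell$. Probe the selected cells.
   - If $\rho_\ell=1$, stop. Otherwise open each cube of level $\ell+1$ that contains a positive cell selected in this iteration.

The probes of one selection run in parallel, and the survey waits for all of them to finish. A cell selected again in the same survey is not probed again, and its earlier answer is reused.

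**Algorithm 3: Probe($P$).**

1. Set $\theta=v(x_P)$.
2. For each $c\in\mathcal R_k$ in turn, recommend $c$ to successive students whose contexts lie in $P$. Stop after trial $i$ if $i=N$, or if the average reward satisfies $\hat\mu_c+\sqrt{\Lambda/i}<\theta$.
3. For $k'\in\{k-1,k\}$, let $\Xi_{k'}=\max\big(\{\theta\}\cup\{\hat\mu_c:c\in\mathcal R_{k'}\}\big)$. Answer *positive* if $\Xi_k-\Xi_{k-1}\ge5\varepsilon$.

The function $v$ always takes values in $[0,1]$ and never decreases. It is $\alpha$-Hölder with constant one, being a maximum of such functions. The same Hölder bound holds for $V_k$ and $f^*$.

### B. Regret Analysis of CST

Fix $f\in\mathcal F(\delta)$. For the analysis, let CST continue past round $T$ until all surveys end.

Whether a round is used by the probe of $P$, and for which course, depends on the current context only through the event $x_t\in P$. We may therefore draw the rewards of the probes in advance. For each feasible scale, cell $P$ and course $c\in\mathcal R_k$, draw a table of $N$ independent rewards with mean
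$$\mu_c=|P|^{-1}\int_Pf(x,c)\,dx .$$
We call a cell *positive* if its probe would answer positive on these tables, whether or not it is probed. The positive cells of a scale are determined by the tables and the selections in earlier surveys. They are thus independent of the selection coins of their own survey.

Let $\mathcal E$ be the event that, in every table and for every $i\le N$, the average of the first $i$ entries is within $\sqrt{\Lambda/i}$ of its mean. There are at most $2\Lambda^3T$ such averages. By Hoeffding's inequality,

$$\mathbb P(\mathcal E^c)\le 2\Lambda^3T\cdot2e^{-2\Lambda}\le4\Lambda^3/T.\tag{3}$$

**Lemma 1.** Fix a feasible scale and a cell $P$. Let $v$ be the function used during the survey, and put $W_{k'}=\max\{v,V_{k'}\}$. On $\mathcal E$ the following hold.

(a) If $P$ is positive, then $P\subset S$.

(b) If $W_k(x)-W_{k-1}(x)\ge9\varepsilon$ for some $x\in P$, then $P$ is positive.

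(c) If $P$ is probed, the updated $v$ is at least $V_k-5\varepsilon$ on $P$.

(d) The sum of $(v(x_t)-f(x_t,c_t))^+$ over the rounds of the probe is at most $11\Lambda\chi$.

Moreover, on $\mathcal E$ we have $f(x,\pi(x))\ge v(x)$ for all $x$ at all times.

*Proof.* See Appendix A. ∎

The next lemma explains the square root in the sampling rates. It makes the cost of surveying a cube comparable to the cost of overlooking one of its children.

**Lemma 2.** Fix a feasible scale, and suppose the positive cells form a fixed subset of $S$. Let $X$ be the number of probed cells, and $Y$ the number of positive cells never probed. Then
$$\mathbb E[\chi X+gY]\le2B+H_B+(1+2^d)\Lambda\Phi .$$

*Proof.* Let $s'_Q\le s_Q$ be the number of positive cells in $Q$. Put
$$\phi_\ell=\rho_\ell n_\ell\chi=\min\{n_\ell\chi,\sqrt{n_\ell\chi g}\}.$$
Then $\psi(Q)=\min\{s_Qg,\phi_\ell\}$ for $Q\in\mathcal D_\ell$. Also $\rho_\ell\phi_\ell\le g$, with equality when $\rho_\ell<1$.

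We first bound $\mathbb E[\chi X]$. Step 1 contributes $\rho_*n\chi\le B$. An open cube of level $\ell$ contributes at most $\phi_\ell$ in conditional expectation. For $\ell\ge1$, a cube $Q\in\mathcal D_\ell$ is opened with probability at most $\min\{1,s'_Q\rho_{\ell-1}\}$. Its expected contribution is therefore at most
$$\phi_\ell\min\{1,s_Q\rho_\ell\}\le\psi(Q).$$
The same bound holds for the root if $\rho_*\le\rho_0$. If $\rho_*>\rho_0$, the root contributes at most $\phi_0\le\rho_*n\chi\le B$. Hence
$$\mathbb E[\chi X]\le2B+\sum_{\ell=0}^j\sum_{Q\in\mathcal D_\ell}\psi(Q).$$

Now consider a positive cell that is never probed. One possibility is that the root is not opened. Otherwise the cell lies in an unopened cube $Q\in\mathcal D_\ell$ whose parent is open, with $\rho_{\ell-1}<1$. We bound both cases using $s(1-\rho)^s\le\min\{s,1/\rho\}$.

The first case contributes $gs'_{\mathcal X}(1-\rho_*)^{s'_{\mathcal X}}$ to $\mathbb E[gY]$. This is zero if $n\chi\le B$. Otherwise it is at most
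$$\min\{gs_{\mathcal X},\,gn\chi/B\}=\min\{\varepsilon T|S|,\,KT/B\}\le H_B .$$

In the second case, the cube $Q$ contributes at most
$$gs'_Q(1-\rho_{\ell-1})^{s'_Q}\le\min\{gs_Q,\,g/\rho_{\ell-1}\}=\min\{gs_Q,\phi_{\ell-1}\}\le2^d\psi(Q).$$
There are $j+1\le\Lambda$ levels, and each level sum is at most $\Phi$. Adding the bounds proves the lemma. ∎

It remains to relate overlooked cells to regret. Let $v_t$ be the function $v$ in force in round $t$. Let $\mathcal J$ be the set of scales with $k\le\Lambda$ and $\varepsilon\ge1/T$. It contains all feasible scales and has $O(\Lambda^2)$ elements.

If the survey of $(j,k)$ ended before round $t$, let $Z_{j,k}(t)$ be the union of its positive cells that were never probed. In all other cases, including infeasible scales, let $Z_{j,k}(t)=S_{j,k}$.

**Lemma 3.** On $\mathcal E$, for every $t$,
$$\int_{\mathcal X}(f^*-v_t)\,dx\le\frac{18\Lambda}{T}+18\sum_{(j,k)\in\mathcal J}\varepsilon\,|Z_{j,k}(t)| .$$

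*Proof.* In this proof only, redefine $V_\Lambda=f^*$. No scale with $k=\Lambda$ is feasible, so this affects no probe. Fix $x$ and put
$$\Delta_k=\max\{v_t(x),V_k(x)\}-\max\{v_t(x),V_{k-1}(x)\}\in[0,1].$$
Then $f^*(x)-v_t(x)\le\sum_{k=1}^\Lambda\Delta_k$.

Suppose $\Delta_k>0$, and take the smallest $j$ with $9\varepsilon\le\Delta_k$. Then $\Delta_k<18\varepsilon$ and

$$V_k(x)\ge\max\{v_t(x),V_{k-1}(x)\}+9\varepsilon.\tag{4}$$

If $\varepsilon<1/T$, then $\Delta_k<18/T$. Otherwise $(j,k)\in\mathcal J$, and we claim that $x\in Z_{j,k}(t)$.

Let $P$ be the cell containing $x$. By (1), (4) and Hölder continuity, $\delta_{k-1}\ge V_k-V_{k-1}\ge7\varepsilon$ throughout $P$. Thus $P\subset S_{j,k}$, which proves the claim unless the survey has already ended.

If it has ended, it used a function $v\le v_t$. By (4) and Lemma 1(b), $P$ was positive. Had $P$ been probed, Lemma 1(c) would give $v_t(x)\ge V_k(x)-5\varepsilon$, contrary to (4). This proves the claim. Summing over $k$ and integrating completes the proof. ∎

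**Theorem 1.** For every $B>0$ and every map $\delta$,
$$R\big(\mathrm{CST}(B),\overline{\mathcal F}(\delta)\big)\lesssim\Lambda^5\big(B+\Phi(\delta)+H_B(\delta)\big).$$
If $\delta$ is known, a variant has regret $\lesssim\Lambda^5\Phi_0(\delta)$ on $\mathcal F(\delta)$.

*Proof.* By invariance under rearrangements, we may assume $f\in\mathcal F(\delta)$. Since $x_t$ is independent of $v_t$, the regret equals

$$\mathbb E\sum_{t\le T}\int(f^*-v_t)\,dx+\mathbb E\sum_{t\le T}\big(v_t(x_t)-f(x_t,c_t)\big).\tag{5}$$

By (3), the event $\mathcal E^c$ contributes at most $8\Lambda^3$.

Let $t_{j,k}$ be the round in which the survey of $(j,k)$ ends. For an infeasible scale put $t_{j,k}=\infty$ and $X=Y=0$. On $\mathcal E$, rounds outside probes contribute at most zero to the second sum in (5). By Lemmas 1(d) and 3, the two sums together are then at most

$$18\Lambda+\sum_{(j,k)\in\mathcal J}\Big(18\,\varepsilon|S|\min\{T,t_{j,k}\}+18\,gY+11\Lambda\chi X\Big).\tag{6}$$

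Condition on the tables and on the selections in earlier surveys. On $\mathcal E$, Lemma 1(a) lets us apply Lemma 2. The last two terms of (6) thus contribute $\lesssim\Lambda(B+H_B+\Lambda\Phi)$ per scale in expectation.

For the first term, note that the probes of one selection finish once every cell has received $KN$ further students. For $u\ge2nKN$, a Chernoff bound shows that this takes more than $u$ rounds with probability at most $ne^{-u/(8n)}$. The expected time is therefore $\lesssim n(KN+\ln n)\lesssim\Lambda\tau$.

A survey makes at most $\Lambda+1$ selections. For each $j'$, the values $\tau'\le\tau$ belonging to scales $(j',k')$ form a geometric sequence with sum at most $2\tau$. Hence $\mathbb E\,t_{j,k}\lesssim\Lambda^3\tau$ for feasible scales. Infeasible scales have $T<\tau$. In both cases
$$\varepsilon|S|\,\mathbb E\min\{T,t_{j,k}\}\lesssim\Lambda^3|S|\min\{\varepsilon T,\ nK/\varepsilon\}\le\Lambda^3\Phi_0 .$$
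Summing over the $O(\Lambda^2)$ scales proves the first statement.

When $\delta$ is known, replace each survey by probing exactly the cells of $S$. On $\mathcal E$ this gives $Y=0$. Feasibility gives $\chi X=|S|nK/\varepsilon\le\Phi_0$. The rest of the proof is unchanged. ∎

*Remark 1:* If $B\ge\Phi(\delta)$, then $H_B(\delta)\le B$. Indeed, at a scale with $n\chi>B$, the inequality $\psi(\mathcal X)\le B$ forces either $\varepsilon T|S|\le B$ or $KT\le B^2$. So the single number $\Phi(\delta)$ is all that CST needs to know about a shape.

## V. Lower Bound for Every Smoothness Map

### A. Construction of Hard Instances

Fix a scale $(j,k)$, a union $S$ of cells, and a level $\ell\le j$. All rewards in this section are Bernoulli. For $x$ in a cell $P$, define
$$b(x)=\operatorname{dist}_\infty(x,\mathbb R^d\setminus P)^\alpha .$$
Then $0\le b\le\varepsilon$. On the concentric cube of half the side, $b\ge\varepsilon/4$. The average of $b$ over each cell is therefore $\nu\varepsilon$, with $2^{-d-2}\le\nu\le1$.

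Let $\mathcal C^+$ and $\mathcal C^-$ be the two regions of depth one. The base instance is
$$f_0(x,c)=\tfrac12+\tfrac18\,b(x)\,\mathbf 1\{c\in\mathcal C^+\}.$$

For each $Q\in\mathcal D_\ell$ with $s_Q\ge1$, fix an integer $1\le u_Q\le s_Q$ and a set of $u_Q$ cells of $S\cap Q$. Draw the following three objects independently, and independently across cubes.

- A *shift* of $Q$, which flips each of the binary digits $\ell+1,\dots,j$ of each coordinate with probability $1/2$. Let $G_Q$ be the image of the chosen cells. Each cell of $Q$ lies in $G_Q$ with probability $u_Q/n_Q$.
- A region $A_Q$, uniform among the $K/2$ regions of depth $k$ inside $\mathcal C^-$.
- A fair bit $\xi_Q\in\{0,1\}$.

The random instance is

$$f(x,c)=f_0(x,c)+\tfrac14\,b(x)\sum_Q\xi_Q\,\mathbf 1\{x\in G_Q,\ c\in A_Q\}.\tag{7}$$

For a fixed course, $f-\frac12$ equals $b$ times a coefficient in $[0,\frac14]$ that is constant on each cell. Within a cell, $b$ is $\alpha$-Hölder with constant one. For $x,x'$ in different cells, both $b(x)$ and $b(x')$ are at most $\|x-x'\|_\infty^\alpha$. Hence Assumption 1 holds, and $f_0\in\mathcal F_0$.

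Outside $\bigcup_QG_Q$, the function $f(x,\cdot)$ is constant on the regions of depth one. Inside, it is constant on the regions of depth $k$ and varies by at most $\varepsilon$. Thus

$$f\in\mathcal F(\delta')\quad\text{whenever}\quad\delta'_{k-1}\ge\varepsilon\ \text{ on }\ \textstyle\bigcup_QG_Q.\tag{8}$$

The shifts combine into a rearrangement that is its own inverse. So if $S=S_{j,k}$, then $f\in\overline{\mathcal F}(\delta)$. If also $\ell=j$, the shifts are trivial and $f\in\mathcal F(\delta)$.

### B. Regret Analysis of Arbitrary Algorithms

Fix an algorithm, one cube $Q$, and the random choices in all other cubes. Let $r_0$ be the expected regret incurred on contexts in $Q$ when $\xi_Q=0$. Let $r_1$ be the same quantity when $\xi_Q=1$, averaged over $(G_Q,A_Q)$.

**Lemma 4.** If $r_0<n_Q\chi/(16u_Q)$, then $\max\{r_0,r_1\}\ge\nu u_Qg/32$.

*Proof.* Write $(G,A)=(G_Q,A_Q)$, and put
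$$\omega=T\int_Gb\,dx=\nu u_Qg,\qquad L_{G,A}=\sum_{t\le T}b(x_t)\mathbf 1\{x_t\in G,\ c_t\in A\}.$$
Let $\mathbb P_0$ and $\mathbb P_{G,A}$ be the laws of the history for $\xi_Q=0$ and $\xi_Q=1$.

Under $\mathbb P_0$, recommending a course of $\mathcal C^-$ at $x\in Q$ costs $b(x)/8$. The average of $\mathbb E_0L_{G,A}$ over $(G,A)$ is therefore
$$\bar L=\frac{u_Q}{n_Q}\cdot\frac2K\cdot8r_0\le8r_0 .$$
The hypothesis says that $\varepsilon\bar L<1$.

The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+\frac b4)\le b^2/3\le\varepsilon b/3$. By the chain rule and Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_{G,A})\le\sqrt{\varepsilon\,\mathbb E_0L_{G,A}/6}.$$

Condition the $t$-th term of $L_{G,A}$ on the history before round $t$. The result is the same function of that history under both laws, and it takes values in $[0,\omega/T]$. Hence
$$\mathbb E_{G,A}L_{G,A}\le\mathbb E_0L_{G,A}+\omega\,\mathrm{TV}(\mathbb P_0,\mathbb P_{G,A}).$$

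Under $\mathbb P_{G,A}$, recommending outside $A$ at $x\in G$ costs at least $b(x)/8$. Averaging over $(G,A)$ and using Jensen's inequality gives
$$r_1\ge\tfrac18\Big(\omega-\bar L-\omega\sqrt{\varepsilon\bar L/6}\Big)\ge\tfrac18\Big(\frac\omega2-8r_0\Big).$$
Thus $r_0+r_1\ge\omega/16$, and the lemma follows. ∎

**Theorem 2.** Let $\mathcal A$ be any algorithm, and put $B=R(\mathcal A,\mathcal F_0)$. For every map $\delta$,
$$R(\mathcal A,\mathcal F(\delta))\gtrsim\Phi_0(\delta),\qquad R(\mathcal A,\overline{\mathcal F}(\delta))\gtrsim B+\Phi(\delta)+H_B(\delta).$$

*Proof.* Choose $u_Q=\min\{s_Q,\lceil\sqrt{n_Q\chi/g}\,\rceil\}$. Then
$$u_Qg\ge\min\{s_Qg,\sqrt{n_Q\chi g}\},\qquad \frac{n_Q\chi}{u_Q}\ge\tfrac12\min\{n_Q\chi,\sqrt{n_Q\chi g}\}.$$
Whether or not the hypothesis of Lemma 4 holds, we get $r_0+r_1\gtrsim\psi(Q)$. Average over the other cubes and sum over $Q$. The expected regret on the random instance (7) is then

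$$\gtrsim\sum_{Q\in\mathcal D_\ell}\psi(Q).\tag{9}$$

Take $S=S_{j,k}$. The choice $\ell=j$ gives the bound $\Phi_0$ on $\mathcal F(\delta)$, and in particular $B>0$. General $\ell$ gives the bound $\Phi$ on $\overline{\mathcal F}(\delta)$. The bound $B$ holds because $\mathcal F_0\subset\overline{\mathcal F}(\delta)$.

For $H_B$, take a scale with $n\chi>B$ and $S\neq\emptyset$. Replacing $j$ by $j+5$ multiplies $n\chi$ by at least $32$, divides $\varepsilon$ by at most $32$, and does not shrink $S$. So we may assume $n\chi\ge32B$.

Use the construction with $\ell=0$ and
$$u_{\mathcal X}=\min\{s_{\mathcal X},\lfloor n\chi/(32B)\rfloor\}.$$
The instance with $\xi_{\mathcal X}=0$ is $f_0$, so $r_0\le B<n\chi/(16u_{\mathcal X})$. Lemma 4 gives an instance in $\overline{\mathcal F}(\delta)$ with regret
$$\gtrsim u_{\mathcal X}\,g\ge\min\{\varepsilon T|S|,\ KT/(64B)\}.$$
Taking the supremum over scales finishes the proof. ∎

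Theorems 1 and 2, together with Remark 1, give the full characterization.

**Theorem 3.** For every map $\delta$,
$$\inf_{\mathcal A}R(\mathcal A,\mathcal F(\delta))=\tilde\Theta(\Phi_0(\delta)),\qquad\inf_{\mathcal A}R(\mathcal A,\overline{\mathcal F}(\delta))=\tilde\Theta(\Phi(\delta)).$$
Moreover, let $\mathcal A$ be any algorithm and $B=R(\mathcal A,\mathcal F_0)$. Then, simultaneously for all $\delta$,
$$R\big(\mathrm{CST}(B),\overline{\mathcal F}(\delta)\big)\lesssim\Lambda^5\,R\big(\mathcal A,\overline{\mathcal F}(\delta)\big).$$

*Remark 2:* The gap between $\Phi_0$ and $\Phi$ is the price of locating the demanding students. The term $H_B$ is the price of not knowing whether they exist.

## VI. Explicit Rates and Comparison

The corollaries in this section are proved in Appendix B. The first two concern the rates of [1], which we write as $\delta_k(x)=2^{-k/q(x)}$. Thus $q(x)=1/\log_2(1/m^P)$ is the course dimension seen by the students in $P$. Fix $0<q_0<q_1$ and put
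$$\gamma(q)=\frac{p+q+1}{p+q+2},\qquad\gamma_0=\gamma(q_0),\qquad\gamma_1=\gamma(q_1).$$
Both corollaries involve the condition

$$2q_1\le(p+2)(p+q_0).\tag{10}$$

### A. A Demanding Minority

**Corollary 1.** Let $q(x)=q_1$ on a finite union $G$ of dyadic cubes of total volume $w$, and $q(x)=q_0$ elsewhere.

(a) Always $T^{\gamma_0}\lesssim\Phi_0\lesssim T^{\gamma_0}+wT^{\gamma_1}$ and $\Phi\lesssim T^{\gamma_0}+(wT)^{\gamma_1}$.

(b) If $G$ is one dyadic cube and (10) holds, then $\Phi\lesssim T^{\gamma_0}+wT^{\gamma_1}$.

(c) If $w=2^{-di}\ge T^{-p/(2p+q_1+2)}$ for an integer $i\ge0$, then some $G$ of volume $w$ has $\Phi\asymp T^{\gamma_0}+(wT)^{\gamma_1}$.

Table I shows one case. Its last two rows have the same distribution of rates and different optimal exponents.

**Table I. Theoretical comparison for $d=\alpha=q_0=1$, $q_1=2$, $w\asymp T^{-1/20}$**

| Method | Minority | Regret, up to logarithms |
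|---|---|---|
| RHT, bound stated in [1] with $d_C=q_1$ | any | $T^{5/6}$ |
| Worst-case bound of [4], [5] for the largest rate | any | $T^{4/5}$ |
| Optimal algorithm that knows the map | any | $T^{3/4}$ |
| CST($T^{3/4}$), optimal for the shape | one interval | $T^{3/4}$ |
| CST($T^{3/4}$), optimal for the shape | scattered as in (c) | $T^{19/25}$ |

### B. The Range of Free Adaptation

**Corollary 2.** Consider all maps with $q_0\le q(x)\le q_1$.

- If (10) holds, CST($T^{\gamma_0}$) has regret $\tilde O(\Phi(\delta))$ on $\overline{\mathcal F}(\delta)$ for every such map.
- If (10) fails, there is $\zeta>0$ such that, for all large $T$, every algorithm has regret at least $T^\zeta\Phi(\delta)$ on $\overline{\mathcal F}(\delta)$ for some such map.

*Remark 3:* Formally setting $p=0$ turns (10) into $q_1\le q_0$, in agreement with the impossibility result of [6]. The experiments of [1] use four context features and ten course features. With $p=4$ and $q_0=10$, adaptation is free exactly up to $q_1=42$.

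### C. A Singular Set of Unknown Position

Geometry also matters for maps that do not depend on $T$. Fix $q,\beta>0$ and an integer $1\le\kappa\le d$. For $z\in[0,1)^\kappa$, let
$$D_z(x)=\max_{i\le\kappa}|x_i-z_i|,\qquad\delta^z_k(x)=\min\{1,\ 2^{-k/q}D_z(x)^{-\beta}\}.$$
Here the smoothness constant blows up near an axis-parallel flat of codimension $\kappa$. Put
$$\Gamma(e)=T^{1-\frac{\alpha}{d+\alpha(q+2)}}+T^{1-\frac{\alpha+\kappa}{e+\alpha(q+2)+\beta q}}.$$

**Corollary 3.** The minimax regret is $\tilde\Theta(\Gamma(d))$ on $\mathcal F(\delta^z)$ for each fixed $z$. It is $\tilde\Theta(\Gamma(\max\{d,2\kappa\}))$ on $\bigcup_z\mathcal F(\delta^z)$.

*Remark 4:* The position is thus free for all $\beta$ exactly when the flat has dimension $d-\kappa\ge d/2$. For a single singular point, not knowing its position doubles the context dimension in the second exponent. With $d=\kappa=\alpha=q=1$ and $\beta=4$, the regret rises from $T^{3/4}$ to $T^{7/9}$.

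## VII. Conclusion

We have determined how far the use of one known, worst-case shrinking rate in [1] can be improved. Up to logarithmic factors, the optimal regret is $\Phi_0$ when the smoothness map is known and $\Phi$ when only its shape is known. With no such knowledge, the Pareto frontier is $B+\Phi+H_B$, and CST attains it.

The results assume uniform contexts, known smoothness in the context and one fixed course tree. They are worst-case over the rewards that a map allows, so they do not exploit a small near-optimality dimension. We have not optimized the logarithmic factor.

## Appendix A: Proof of Lemma 1

Work on $\mathcal E$. For $x\in P$ we have $|f(x,c)-\mu_c|\le\varepsilon$ and $|v(x)-\theta|\le\varepsilon$.

A course stopped before trial $N$ has both $\hat\mu_c<\theta$ and $\mu_c<\theta$. A course with $N$ trials has $|\hat\mu_c-\mu_c|\le\varepsilon$. In either case $|\max\{\theta,\hat\mu_c\}-\max\{\theta,\mu_c\}|\le\varepsilon$. Hence

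$$|\Xi_{k'}-W_{k'}(x)|\le2\varepsilon\qquad\text{for }x\in P,\ k'\in\{k-1,k\}.\tag{11}$$

(a) If $P$ is positive, then by (11) and (1), throughout $P$,
$$\varepsilon\le W_k-W_{k-1}\le V_k-V_{k-1}\le\delta_{k-1}.$$

(b) By (11), $\Xi_k-\Xi_{k-1}\ge9\varepsilon-4\varepsilon=5\varepsilon$.

(c) If $\Xi_k=\theta$, then $v\ge\Xi_k-\varepsilon$ on $P$ already. Otherwise $\Xi_k=\hat\mu_c>\theta$ for some course $c$, which must have received $N$ trials. The update then gives $v\ge\Xi_k-3\varepsilon$ on $P$. In both cases (11) yields $v\ge V_k-5\varepsilon$ on $P$.

(d) If $c$ receives trial $i+1$ with $i\ge1$, then $\mu_c\ge\theta-2\sqrt{\Lambda/i}$. In that trial,
$$v(x_t)-f(x_t,c)\le2\varepsilon+2\sqrt{\Lambda/i}.$$
Since $N\le2\Lambda/\varepsilon^2$, one course contributes at most $1+2\varepsilon N+4\sqrt{\Lambda N}\le11\Lambda/\varepsilon$. There are $K$ courses.

Finally, a course with $N$ trials satisfies $f(x_P,c)\ge\hat\mu_c-2\varepsilon$. By Assumption 1,
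$$f(x,c)\ge\hat\mu_c-2\varepsilon-\|x-x_P\|_\infty^\alpha\qquad\text{for all }x\in\mathcal X .$$
So every update preserves the inequality $f(x,\pi(x))\ge v(x)$, which holds initially. ∎

## Appendix B: Proofs of the Corollaries

We use three facts.

**(F1)** Every level sum is at most $\min\{\varepsilon T|S|,\ nK/\varepsilon\}$. This follows from (2).

**(F2)** Suppose $S$ contains a point with $q(x)\le q$. Then $K\le2\varepsilon^{-q}$. Comparing $\varepsilon$ with $U^{-1/(p+q+2)}$ shows that, for every $U>0$,
$$\min\{\varepsilon U,\ nK/\varepsilon\}\le\min\{\varepsilon U,\sqrt{nKU}\}\le2U^{\gamma(q)}.$$
If the scale is also feasible, then $(K/2)^{(p+q+2)/q}\le\tau\le T$, so $K\le2T^{q/(p+q+2)}$.

**(F3)** Given $j$ and $q$, let $K$ be the largest power of two not exceeding $2\varepsilon^{-q}$. Then $K\asymp\varepsilon^{-q}$, and $S$ contains every cell on which $q(x)\ge q$.

If $q(x)\ge q_0$ everywhere, (F3) with $\varepsilon\asymp T^{-1/(p+q_0+2)}$ gives $\Phi_0\gtrsim T^{\gamma_0}$. Put $a=q_1/(p+q_1+2)$. Condition (10) is equivalent to $a\le2\gamma_0-1$.

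*Proof of Corollary 1.* At a scale with $S\not\subset G$, every level sum is at most $2T^{\gamma_0}$, by (F1) and (F2). For the upper bounds we may therefore assume $\emptyset\ne S\subset G$.

(a) Apply (F2) with $q=q_1$. Taking $U=T$ bounds $\Phi_0$. Taking $U=wT$ and using (F1) bounds $\Phi$.

(b) At an infeasible scale, a level sum is at most $\varepsilon Tw=w\min\{\varepsilon T,nK/\varepsilon\}\le2wT^{\gamma_1}$.

At a feasible scale there are two cases. If the cubes of the level have volume at least $w$, at most one term is nonzero, and it is at most $\sqrt{KT}\le2T^{(1+a)/2}$. Otherwise at most $w/|Q|$ terms are nonzero. Since $|Q|\ge1/n$, their sum is at most $w\min\{\varepsilon T,\sqrt{nKT}\}\le2wT^{\gamma_1}$.

So for a single cube, whether or not (10) holds,

$$\Phi\le2\max\{T^{\gamma_0},\ wT^{\gamma_1},\ T^{(1+a)/2}\}.\tag{12}$$

Under (10), the third term is at most the first.

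(c) Take the smallest $j$ with $\varepsilon\le(wT)^{-1/(p+q_1+2)}$. The hypothesis gives $\varepsilon^p\le w$, so $j\ge i$. Let $G$ contain one cell from each cube of level $j-i$, and choose $K$ by (F3) with $q=q_1$. The sum at level $j-i$ is at least
$$\min\{\varepsilon wT,\ \sqrt{nKwT},\ nK/\varepsilon\}\asymp(wT)^{\gamma_1}.$$
Together with (a), this proves the claim. ∎

*Proof of Corollary 2.* Suppose (10) holds, and let $B=T^{\gamma_0}\lesssim\Phi_0$. At an infeasible scale, $\varepsilon T|S|\le\Phi_0$. At a feasible scale with $S\neq\emptyset$, (F2) gives $KT/B\le2T^{1+a-\gamma_0}\le2B$. Thus $H_B\lesssim\Phi$, and Theorem 1 gives the first statement.

Now suppose (10) fails, so that $\eta:=a-(2\gamma_0-1)>0$. Lowering $q_1$ toward $(p+2)(p+q_0)/2$ only removes maps. It sends $\eta$ to zero, while $\gamma_1-\gamma_0$ stays bounded away from zero. We may therefore assume $0<\eta<\gamma_1-\gamma_0$.

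Fix a small $\zeta>0$. Suppose an algorithm has regret less than $T^\zeta\Phi(\delta)$ on $\overline{\mathcal F}(\delta)$ for all the maps considered. The constant map $q_0$ shows that its regret $B$ on $\mathcal F_0$ is at most $2T^{\gamma_0+\zeta}$.

Let $q(x)=q_1$ on one dyadic cube $G$ of volume $w\asymp T^{\gamma_0+\eta/2-\gamma_1}$, and $q(x)=q_0$ elsewhere. By (12), $\Phi\lesssim T^{\gamma_0+\eta/2}$. Choose $\varepsilon\asymp T^{\gamma_1-1+2\zeta}$, and choose $K$ by (F3) with $q=q_1$. Then
$$wn\asymp T^{\gamma_1-\gamma_0-\eta/2-2p\zeta},\qquad n\chi\asymp T^{\gamma_1-2(p+q_1+1)\zeta}.$$
For small $\zeta$ and large $T$, the first relation shows that $G$ is a union of cells, so $G\subset S$. The second shows that $n\chi>B$. Furthermore,
$$\varepsilon Tw\asymp T^{\gamma_0+\eta/2+2\zeta},\qquad KT/B\gtrsim T^{\gamma_0+\eta-(2q_1+1)\zeta}.$$
For small $\zeta$ it follows that $H_B\gtrsim T^{2\zeta}\Phi$. This contradicts Theorem 2 for large $T$. ∎

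*Proof of Corollary 3.* We begin with the upper bounds. Fix a scale with $S\ne\emptyset$, and put $y=2^{-j}$ and $r=\max\{y,\sup_SD_z\}$. The supremum of $D_z$ over any cell is at least $y/2$. Hence
$$K\lesssim(y^\alpha r^\beta)^{-q},\qquad|S|\lesssim r^\kappa .$$

The set $S$ meets $\lesssim\lambda^{-d}\max\{r,\lambda\}^\kappa$ dyadic cubes of side $\lambda\in[y,1]$. Over these cubes, the middle terms of (2) sum to
$$\lesssim\sqrt{KT}\,\lambda^{-d/2}\max\{r,\lambda\}^\kappa\le\sqrt{KT}\max\{r^\kappa y^{-d/2},1\}.$$
For $\lambda=y$, the last maximum can be replaced by its first entry.

Write $r=y^u$ with $u\in[0,1]$. Put $e_u=\max\{d,2u\kappa\}$ when bounding $\Phi$, and $e_u=d$ when bounding $\Phi_0$. The level sum is
$$\lesssim\min\Big\{Ty^{\alpha+u\kappa},\ \sqrt T\,y^{u\kappa-(e_u+\alpha q+u\beta q)/2}\Big\}.$$
If the second exponent of $y$ is nonnegative, this is at most $\sqrt T\le\Gamma(e_1)$. Otherwise it is largest where the two entries agree, and there it equals
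$$T^{1-\frac{\alpha+u\kappa}{e_u+\alpha(q+2)+u\beta q}} .$$
By convexity, $e_u\le(1-u)d+ue_1$. The fraction is therefore at least the smaller of its values at $u=0$ and $u=1$. Uniformly in $z$, we obtain $\Phi_0\lesssim\Gamma(d)$ and $\Phi\lesssim\Gamma(\max\{d,2\kappa\})$. Theorem 1 and Remark 1, with $B=\sup_z\Phi(\delta^z)$, give both upper bounds.

For the lower bounds, the first term of $\Gamma$ follows from $\delta^z_k\ge2^{-k/q}$, (F3) and Theorem 2. For the second term, choose
$$y=2^{-j}\asymp T^{-1/(e+\alpha(q+2)+\beta q)},$$
and let $K$ be the largest power of two not exceeding $2y^{-(\alpha+\beta)q}$. The cells meeting $\{D_z=0\}$ form a slab of volume $y^\kappa$, on which $\delta^z_{k-1}\ge\varepsilon$.

For $e=d$ we have $nK/\varepsilon\asymp\varepsilon T$. Thus $\Phi_0\gtrsim Ty^{\alpha+\kappa}$, which is the required term.

For $e=2\kappa>d$, apply (9) with $\ell=0$ and with the slab as $S$. A shift maps the slab onto the slab of some $z'$. By (8), every resulting instance lies in $\bigcup_{z'}\mathcal F(\delta^{z'})$. The regret is
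$$\gtrsim\min\{Ty^{\alpha+\kappa},\ \sqrt{KT},\ Ky^{-d-\alpha}\}.$$
The first two entries are both of order $Ky^{-\kappa-\alpha}$. The third is at least that large, since $\kappa\le d$. So the regret is $\gtrsim Ty^{\alpha+\kappa}$, as required. ∎

## References

[1] Y. Hou, P. Zhou, T. Wang, L. Yu, Y. Hu, and D. Wu, "Context-aware online learning for course recommendation of MOOC big data," arXiv:1610.03147, 2016.

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, 2011.

[3] J.-B. Grill, M. Valko, and R. Munos, "Black-box optimization of noisy functions with unknown smoothness," in *Proc. NeurIPS*, 2015.

[4] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010.

[5] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[6] A. Locatelli and A. Carpentier, "Adaptivity to smoothness in X-armed bandits," in *Proc. COLT*, 2018.

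[7] H. Hadiji, "Polynomial cost of adaptation for X-armed bandits," in *Proc. NeurIPS*, 2019.

[8] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, "Contextual bandits with continuous actions: Smoothing, zooming, and adapting," arXiv:1902.01520, 2019.

[9] Y. Zhu and P. Mineiro, "Contextual bandits with smooth regret: Efficient learning in continuous action spaces," arXiv:2207.05849, 2022.

[10] Y. Gur, A. Momeni, and S. Wager, "Smoothness-adaptive contextual bandits," arXiv:1910.09714, 2019.

[11] D. J. Foster, A. Krishnamurthy, and H. Luo, "Model selection for contextual bandits," in *Proc. NeurIPS*, 2019.

[12] S. K. Thompson, "Adaptive cluster sampling," *J. Amer. Statist. Assoc.*, vol. 85, 1990.

[13] T. Lattimore, "The Pareto regret frontier for bandits," in *Proc. NeurIPS*, 2015.

[14] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.
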